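\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{In large samples, optional stopping inflates the level of every
robust symmetric test at least as much as that of the Gauss test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider tests based on i.i.d.\ observations in an arbitrary space, which may
change with the initial sample size $n$. Suppose that the tests ignore the order
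of the data and that, asymptotically, no bounded number of the observations
predicts their decisions. The second condition holds if boundedly many outliers
have a vanishing effect on the rejection probability. We prove that such tests,
applied repeatedly to accumulating data, reject at least as often as one-sided
Gauss tests of the same sizes, up to an error that vanishes as $n\to\infty$. For
tests of a common asymptotic size, this holds uniformly in the number $k$ of
optional observations. No expansion, limit law or moment of a test statistic is
assumed. Robustness against any one fixed number of outliers does not suffice.

For $k=o(n)$, a fixed sampling law and sizes $\alpha+o(n^{-1/2})$, we also show
that Mattner's inflation formula, written in terms of the limiting gradient of
the power, is a lower bound for all symmetric tests that have such a gradient.
\end{abstract}

\section{Main results and examples}

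\subsection{Introduction and main results}

Let $X_1,X_2,\ldots$ be independent with common law $P$ on a measurable space
$\cX$, and let $\psi_m=\psi_m(X_1,\ldots,X_m)\in\{0,1\}$ be tests whose sizes
$\E\psi_m$ are close to $\alpha$. An experimenter who starts testing at sample
size $n$, and goes on for at most $k$ steps in the hope of a rejection, works at
the true level
\[
 \alpha_{n,k}\ :=\ \P\big(\psi_m=1\text{ for some }m\in\{n,\ldots,n+k\}\big).
\]
Feller \cite{Feller} drew attention to this practice, and Robbins \cite{Robbins}
asked for values or bounds of $\alpha_{n,k}$. Write $\Phi$ and $\phi$ for the
standard normal distribution function and density, and
$z_\alpha:=\Phi^{-1}(1-\alpha)$. Mattner \cite{Mattner} proved
\begin{equation}\label{Mattner}
 \alpha_{n,k}\ =\ \alpha+\frac{\phi(z_\alpha)}{\sqrt n}\sum_{\ell=1}^k\frac1\ell\,
 \E\Big(\sum_{i=1}^\ell f_0(X_i)\Big)_+ + o\Big(\sqrt{\frac kn}\,\Big)
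 \qquad\Big(\frac kn\to0\Big)
\end{equation}
for one-sided tests of size $\alpha+o(n^{-1/2})$ whose statistics have a suitable
second order stochastic expansion with standardized influence function $f_0$.

This leaves open whether the inflation can be reduced by choosing tests of a
different kind. A test that looks only at $X_1,\ldots,X_n$ is of course not
inflated at all. We therefore consider \emph{symmetric} tests, that is, tests
invariant under permutations of the observations. These include omnibus,
high-dimensional and adaptive tests for which no distribution theory is
available. Our main result is that, under a weak robustness condition, none of
them does asymptotically better than the one-sided Gauss test.

Put $[m]:=\{1,\ldots,m\}$ and $X_I:=(X_i)_{i\in I}$. We call a sequence of
symmetric tests $\psi$, with sample sizes $m\to\infty$, \emph{robust} if
\begin{equation}\label{R}
 \max_{I\subset[m],\ |I|\le j}\big|\E(\psi\,|\,X_I)-\E\psi\big|\ \longrightarrow\ 0
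 \quad\text{in probability, for every }j\in\N.
\end{equation}
Thus a person who is shown the $j$ most telling observations, and treats the
others as a fresh sample, learns asymptotically nothing about the decision. It is
sufficient that $j$ arbitrary outliers have no effect on the size in the limit:
\begin{equation}\label{Rsup}
 \sup_{x_1,\ldots,x_j\in\cX}
 \big|\E\psi(x_1,\ldots,x_j,X_{j+1},\ldots,X_m)-\E\psi\big|\ \longrightarrow\ 0
 \quad\text{for every }j\in\N.
\end{equation}
Condition \eqref{R} is weaker, since it involves only values that occur in the
sample. In particular the Gauss and $t$-tests satisfy it, see
Example~\ref{ExClassical}.

Let $W$ be a standard Brownian motion. Our first theorem allows any finite
schedule of looks, and different sizes at different looks.

\begin{thm}\label{Main}
Fix $0<t_1<\ldots<t_r$ and $\alpha_1,\ldots,\alpha_r\in[0,1]$. For each $n$, let
$X_1,X_2,\ldots$ be i.i.d., and for $i\in[r]$ let $\psi^{(i)}$ be a symmetric test
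based on $X_1,\ldots,X_{m_i}$. The sample space, the law of $X_1$, the numbers
$m_i$ and the tests may all depend on $n$. Suppose that, as $n\to\infty$, we have
$m_i/n\to t_i$ and $\E\psi^{(i)}\to\alpha_i$, and that each $\psi^{(i)}$
satisfies \eqref{R}. Then
\begin{equation}\label{MainIneq}
 \liminf_{n\to\infty}\ \P\big(\psi^{(i)}=1\text{ for some }i\big)\ \ge\
 \P\big(W(t_i)>z_{\alpha_i}\sqrt{t_i}\,\text{ for some }i\big).
\end{equation}
\end{thm}

One-sided Gauss tests give equality, so the bound is best possible for every
choice of the $t_i$ and $\alpha_i$. For example, two looks at sample sizes $n$ and
$2n$, each of size $0.025$, have together an asymptotic level above $0.041$,
whichever robust symmetric tests are used. For Robbins' problem we obtain the
following answer.

\begin{cor}\label{Cor}
Let $\alpha\in{]0,1[}$, and let $(\psi_m)$ be a robust sequence of symmetric tests
with $\E\psi_m\to\alpha$. Let $\alpha^{\rm Gauss}_{n,k}$ be the value of
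$\alpha_{n,k}$ for one-sided Gauss tests of size $\alpha$ under normality. Then
\[
 \liminf_{n\to\infty}\ \inf_{k\in\N}\
 \big(\alpha_{n,k}-\alpha^{\rm Gauss}_{n,k}\big)\ \ge\ 0.
\]
\end{cor}

When $k/n\to0$, the inflation of the Gauss test tends to zero, and the corollary
says nothing about it. In this range the relevant property of a test is its
power. For bounded $s$ with $\E s(X_1)=0$, the left side of \eqref{grad} below is
the derivative at $\theta=0$ of the power of $\psi_m$ against the law with
$P$-density $1+\theta s/\sqrt m$.

\begin{thm}\label{Short}
Let $P$ be fixed, and let $L^2_0$ be the space of centred functions in $L^2(P)$.
Let $(\psi_m)$ be symmetric tests with $\E\psi_m=\alpha+o(m^{-1/2})$. Suppose that
for some $g\in L_0^2$
\begin{equation}\label{grad}
 \frac1{\sqrt m}\,\E\Big(\psi_m\sum_{i=1}^m s(X_i)\Big)\ \longrightarrow\
 \int gs\dd P\qquad\text{for every }s\in L_0^2.
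\end{equation}
Then
\begin{equation}\label{ShortIneq}
 \alpha_{n,k}\ \ge\ \alpha+\frac1{\sqrt n}\sum_{\ell=1}^k\frac1\ell\,
 \E\Big(\sum_{i=1}^\ell g(X_i)\Big)_+ - o\Big(\sqrt{\frac kn}\,\Big)
 \qquad\Big(\frac kn\to0\Big).
\end{equation}
\end{thm}

Suppose that, with probability tending to one, $\psi_m$ agrees with the test
rejecting for $\sum_{i\le m}f_0(X_i)>z_\alpha\sqrt m$, where $f_0\in L_0^2$ has
variance one. The bivariate central limit theorem then gives \eqref{grad} with
$g=\phi(z_\alpha)f_0$. So no symmetric modification that preserves the first order
behaviour and the size condition can improve on \eqref{Mattner}. For the
symmetric tests covered by \cite{Mattner}, equality holds in \eqref{ShortIneq}.

The proofs are in Subsections \ref{PfMain}, \ref{PfCor} and \ref{PfShort}.

\subsection{Various remarks}

The proofs do not depend on this subsection.

Group sequential designs are often specified by nominal levels computed under
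normality, compare \cite{AMR,Pocock}. By Theorem~\ref{Main}, the nominal levels of
a one-sided Gaussian design are asymptotically never conservative for robust
symmetric tests that exhaust them. The theorem also applies to the tests
$1-\psi^{(i)}$. It then says that no robust symmetric test is asymptotically more
likely than the Gauss test to reject at \emph{all} looks.

Sequential analysis provides Brownian approximations and their refinements for
particular statistics. See Siegmund \cite{Siegmund} and Keener \cite{Keener} for
random walks, and \cite{CHL,MWS} for recent results on $U$-statistics and on
bounded monitoring horizons. Such results start from an approximation to the
process of test statistics. Theorem~\ref{Main} gives only an inequality, but
needs no such approximation.

The closest mathematical predecessors come from the theory of noise stability.
For tests based on the sum of Gaussian vectors, \eqref{MainIneq} is Borell's
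inequality \cite{Borell} if $r=2$. For general $r$ it is contained in Neeman
\cite{Neeman}; see also \cite{BS}. Mossel, O'Donnell and Oleszkiewicz \cite{MOO}
transferred Borell's inequality to Boolean functions with small influences, which
is the Majority is Stablest theorem. It has been extended in two directions that
matter here. Mossel \cite{Mossel} replaced small influences by resilience, a
condition on conditional means like \eqref{Rsup}, for finite spaces with atom
probabilities bounded below. Keevash, Lifshitz, Long and Minzer \cite{KLLM}
obtained an invariance principle for very small atom probabilities, assuming small
generalized influences. In our problem both difficulties occur together. Sets of
$P$-measure of order $1/n$ matter, and \eqref{R} allows single observations to
have a large influence, see Example~\ref{ExSwitch}. Moreover, an observation can
be influential merely because it nearly coincides with another one, so the
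influential observations need not lie in any small set fixed in advance.

The new step is Lemma~\ref{MainLemma}. It locates a random set of boundedly many
observations such that, given this set, the smoothed tests behave like
functionals of a fresh sample that are insensitive to added points. Condition
\eqref{R} ensures that the conditioning does not change the sizes. The idea of
isolating rare configurations is familiar from Friedgut and Bourgain
\cite{Friedgut} and from Hatami \cite{Hatami}. The other lemmas adapt known tools:
smoothing as in \cite{MOO}, together with a correlation bound of the type in
\cite{DKS}; Poissonization as in \cite{DM}; interpolation with a Gaussian copula as
in \cite{MN,Neeman,DMN}; and a fourth moment inequality of the type in
\cite{GLZ,KLLM}, which we derive by a device from \cite{LPS}.

Our proof passes to subsequences and gives no rate of convergence. We do not
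determine all cases of equality in \eqref{MainIneq}.

\subsection{Examples}

\subsubsection{Classical tests}\label{ExClassical}
For a square integrable statistic $G$ put
$\beta_j(G):=\E\max_{|I|\le j}|\E(G|X_I)-\E G|$. This is a seminorm, and for tests
\eqref{R} means $\beta_j(\psi)\to0$ for all $j$. Each difference inside the maximum
is a sum of at most $2^j$ terms of the Hoeffding decomposition of $G$. By the
Cauchy--Schwarz inequality and orthogonality,
$\beta_j(G)\le2^{j/2}(\E G^2)^{1/2}$.

Now fix $P$, and let $G=u(m^{-1/2}\sum_{i\le m}s(X_i))$, with $u$ bounded and
Lipschitz and $s$ a finite vector of functions in $L_0^2$. Then $\beta_j(G)\to0$,
because $m^{-1/2}\max_{i\le m}|s(X_i)|\to0$ in probability. So \eqref{R} holds for
all symmetric tests that can asymptotically be approximated arbitrarily well in
mean square by such $G$. This covers the usual one- and two-sided tests based on
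asymptotically linear statistics, lattice or not. For these tests
Theorem~\ref{Main} could also be deduced from \cite{Neeman} and the central limit
theorem. The next two examples are of a different nature.

\subsubsection{Pearson's test with many cells}
Let $P$ be uniform on $c$ cells, where $c\to\infty$ and $c=o(m^2)$. Pearson's
statistic is an affine function of the number $Q$ of pairs of observations that
share a cell. This number is asymptotically normal \cite{RW}, with standard
deviation of order $m/\sqrt c$. Replacing $j$ observations by fixed values changes
$Q$ by at most $j^2$, plus a centred term of variance at most $4j^2m/c$. Both
contributions are negligible on the scale $m/\sqrt c$. Hence Pearson's test of
asymptotic size $\alpha\in{]0,1[}$ satisfies \eqref{Rsup}.

\subsubsection{A robust test with a decisive observation}\label{ExSwitch}
Let $X_i=(V_i,Y_i)$ have independent uniform and standard normal components. Let
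$\sigma$ be the sign of the $Y_i$ with the least $V_i$, and reject if
$\sigma\sum_{i\le m}Y_i>z_\alpha\sqrt m$. One observation can reverse the
direction of this test. Nevertheless \eqref{R} holds. Indeed, given $X_I$, all the
$V_i$ and the selected $Y_i$, the normalized sum is normal, with variance tending
to one and mean bounded in modulus by $(|I|+1)\max_i|Y_i|/\sqrt m$.

\subsubsection{Tests that beat the Gauss test}\label{ExBeat}
Let $X_i=(V_i,U_i)$ be uniform on $[0,1]^2$, and fix $j\in\N$. Among the
$j$-element subsets of $[m]$, select the one for which the sum of the $V_i$ has
the smallest fractional part. Reject if the sum of the $U_i$ over this subset has
fractional part at most $\alpha$. This test is symmetric, and
$\E(\psi_m|X_I)=\alpha$ whenever $|I|<j$. By symmetry, the selected subset changes
at step $m$ with probability $j/m$. Therefore
\[
 \alpha_{n,k}\ \le\ \alpha+jk/n\qquad(n\ge j).
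\]
If $k/n\to t$, the two looks at $n$ and $n+k$ already inflate the Gauss test by an
amount of order $\sqrt t$ for small $t$. So Theorem~\ref{Main} and
Corollary~\ref{Cor} become false if \eqref{R} is required only up to some fixed
value of $j$.

If instead $j=j_n$ tends slowly to infinity, then \eqref{R} holds, while
$\alpha_{n,1}-\alpha\le j_n/n$. Thus robustness alone does not force an inflation
of order $n^{-1/2}$ for $k=1$.

\section{Auxiliary results and proofs}

In Subsections \ref{Notation}--\ref{PfMain}, the numbers $0=t_0<t_1<\ldots<t_r$ are
fixed, limits refer to $n\to\infty$, and dependence on $n$ is mostly suppressed.
We write $\|\cdot\|$ and $\|\cdot\|_1$ for the norms of $L^2(\P)$ and $L^1(\P)$.
With $Z_i:=W(t_i)/\sqrt{t_i}$, put
\[
 J(p)\ :=\ \P\big(\Phi(Z_i)\le p_i\text{ for all }i\in[r]\big)\qquad(p\in[0,1]^r).
\]
The right side of \eqref{MainIneq} is $1-J(1-\alpha_1,\ldots,1-\alpha_r)$. The
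function $J$ is smooth on ${]0,1[}^r$, and
\begin{equation}\label{Jprop}
 |J(p)-J(p')|\ \le\ \sum_i|p_i-p_i'|,\qquad\qquad J(p)\ \ge\ \prod_ip_i.
\end{equation}
The second inequality is Slepian's \cite{Slepian}, as the $Z_i$ are positively
correlated.

We first fix notation and prove a smoothing lemma. We then treat functionals
that are insensitive to added points, and reduce the general case to this one in
Lemma~\ref{MainLemma}.

\subsection{Fixed and Poisson samples}\label{Notation}

\emph{Fixed samples.} A bounded symmetric function $G$ of $X_1,\ldots,X_m$ has the
orthogonal Hoeffding decomposition $G=\sum_{I\subset[m]}\kappa(X_I)$, where
\begin{equation}\label{Hoeff}
 \kappa(x_1,\ldots,x_d)\ =\ \sum_{I\subset[d]}(-1)^{d-|I|}\,
 \E G(x_I,X_{|I|+1},\ldots,X_m).
\end{equation}
For $d\ge1$, the $P$-integral of $\kappa$ over any one argument vanishes. Let
$G^{[d]}$ be the sum of the terms with $|I|=d$, and put
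$T_\rho G:=\sum_d\rho^dG^{[d]}$ for $\rho\in[0,1]$. This is the conditional mean of
$G$ after each observation has been resampled, independently, with probability
$1-\rho$. We say that $G$ is \emph{of stage $i$} if $m=m_i$.

\emph{Poisson samples.} A \emph{point} is an element of $\cX\times[r]$, and its
second coordinate is its \emph{label}. Let
$\mu:=nP\otimes\sum_i(t_i-t_{i-1})\delta_i$, a finite measure on the set of points.
A \emph{configuration} is a finite unordered family of points, in which repeated
points count as distinct. We write $b+c$ for the disjoint union, and
\[
 \int u(c)\dd c\ :=\ \sum_{d\ge0}\frac1{d!}\int u(\{x_1,\ldots,x_d\})\,
 \mu^{\otimes d}(\mathrm{d}x).
\]
Let $\eta$ be a Poisson process with intensity $\mu$. Its law is proportional to
$\mathrm{d}c$. For $u\ge0$ we have
\begin{equation}\label{Mecke}
 \int\sum_{b\subset z}u(b,z\setminus b)\dd z=\iint u(b,c)\dd b\dd c,\qquad
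 \E\sum_{b\subset\eta}u(b,\eta\setminus b)=\int\E u(b,\eta)\dd b.
\end{equation}
The second identity, Mecke's formula, is a special case of the first.

All functionals $F$ of configurations $\xi$ used below are measurable and grow at
most polynomially in the number $|\xi|$ of points. In expectations, $F$ stands for
$F(\eta)$. Put
\[
 D_cF(\xi):=\sum_{b\subset c}(-1)^{|c|-|b|}F(\xi+b),\qquad\quad
 \widehat F(c):=\E D_cF,
\]
and write $D_x:=D_{\{x\}}$. Then
\begin{equation}\label{Newton}
 F(\xi+c)\ =\ \sum_{b\subset c}D_bF(\xi).
\end{equation}
We call $\widehat F$ the \emph{kernel} of $F$. The Fock space isometry
\cite[Chapter~18]{LP} states that $\E FG=\int\widehat F(c)\widehat G(c)\dd c$. It
implies
\begin{equation}\label{Fock}
 \|D_cF\|^2=\int\widehat F(c+y)^2\dd y,\qquad
 \operatorname{Var}F\le\int|z|\,\widehat F(z)^2\dd z=\int\|D_xF\|^2\mu(\mathrm{d}x).
\end{equation}
If $h$ is bounded and $h(z)=0$ for $|z|>q$, then
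$\xi\mapsto\sum_{b\subset\xi}\int(-1)^{|y|}h(b+y)\dd y$ has kernel $h$, by
\eqref{Mecke}. We call this functional the \emph{polynomial} with kernel $h$, and
say that it has degree at most $q$. Let $F^{[d]}$ denote the orthogonal component
of $F$ with kernel $\widehat F(z)\one\{|z|=d\}$.

Let $T_\rho F(\xi)$ be the mean of $F$ after each point of $\xi$ has been kept with
probability $\rho$ and an independent Poisson process of intensity $(1-\rho)\mu$
has been added. By Mehler's formula \cite[Chapter~20]{LP}, the kernel of $T_\rho F$
is $\rho^{|z|}\widehat F(z)$.

We say that $F$ is \emph{of stage $i$} if it depends only on the
$\cX$-coordinates of the points with label at most $i$. For both kinds of sample,
$T_\rho$ preserves the stage, the mean, and the property of being $[0,1]$-valued.

\subsection{Smoothing}

\begin{lem}\label{Smooth}
There is a function $\omega$, depending only on $t_1,\ldots,t_r$, with
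$\omega(\rho)\to0$ for $\rho\uparrow1$ and the following property. If $G_i$ is
$[0,1]$-valued and of stage $i$ for $i\in[r]$, either in the Poisson model or in
the fixed sample model with $m_i/n\to t_i$, then
\[
 \limsup\Big|\E\prod_iG_i-\E\prod_iT_\rho G_i\Big|\ \le\ \omega(\rho).
\]
\end{lem}

\begin{proof}
We exchange one factor at a time. So we have to bound $|\E UV|$, where
$V:=G_i-T_\rho G_i$ and $U$ is a product of $[0,1]$-valued functions of stages other
than $i$.

Suppose $i<r$. In the fixed model, randomly permute the observations with indices
in $\{m_{i-1}+1,\ldots,m_{i+1}\}$, where $m_0:=0$. In the Poisson model, relabel the
points with labels $i$ or $i+1$ independently, choosing $i$ with probability
$\theta_i:=(t_i-t_{i-1})/(t_{i+1}-t_{i-1})$ and $i+1$ otherwise. If $i=r$, resample
the last block of observations or points, and put $\theta_r:=0$. In every case the
operation preserves the law of the data and the value of $U$. Hence
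$|\E UV|^2\le\E V'V''$, where $V'$ and $V''$ are the values of $V$ after two
independent executions of the operation on the same data.

Put $\lambda_i:=(t_{i-1}+\theta_i(t_i-t_{i-1}))/t_i<1$, and fix
$\lambda\in{]\max_i\lambda_i,1[}$. In the Poisson model, the samples entering $V'$
and $V''$ consist of a common Poisson part, carrying the fraction $\lambda_i$ of the
intensity, and of independent Poisson remainders. So
$\E V'V''=\sum_d\lambda_i^d\|V^{[d]}\|^2$. In the fixed model, they have a random
number $S$ of observations in common. This number is independent of the data, and
$S/m_i\to\lambda_i$ in probability. So
\[
 \E V'V''\ =\ \sum_d\frac{\E\binom Sd}{\binom{m_i}d}\,\|V^{[d]}\|^2
 \ \le\ \sum_d\big(\lambda^d+\P(S>\lambda m_i)\big)\|V^{[d]}\|^2.
\]
Since $V^{[d]}=(1-\rho^d)G_i^{[d]}$ and $\|G_i\|\le1$, we may take
$\omega(\rho):=r\sup_{d\ge0}(1-\rho^d)\lambda^{d/2}$.
\end{proof}

\subsection{Functionals insensitive to added points}

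\begin{lem}\label{Interpol}
Let $\gamma\in{]0,1/2[}$, and let $F=(F_1,\ldots,F_r)$, where $F_i$ is a Poisson
functional of stage $i$ with values in $[\gamma,1-\gamma]$. Then
\[
 \E J(F)\ \le\ J(\E F)+C\sum_i\int\E|D_xF_i|^3\mu(\mathrm{d}x),
\]
where $C$ depends only on $\gamma$ and $t_1,\ldots,t_r$.
\end{lem}

\begin{proof}
We first recall from \cite{Neeman} why
\begin{equation}\label{Concave}
 \sum_{i,l}(t_i\wedge t_l)\,J_{il}(p)\,v_iv_l\ \le\ 0
 \qquad(p\in{]0,1[}^r,\ v\in\R^r),
\end{equation}
where subscripts on $J$ denote partial derivatives. Let $\Gamma$ be the
distribution function of $(Z_i)$, let $c_{il}:=(t_i\wedge t_l)/\sqrt{t_it_l}$, and
put $z_i:=\Phi^{-1}(p_i)$. Differentiating
\[
 \Gamma_i(z)\ =\ \phi(z_i)\,
 \P\big(Z_l-c_{il}Z_i\le z_l-c_{il}z_i\text{ for all }l\ne i\big)
\]
gives $\Gamma_{ii}+z_i\Gamma_i=-\sum_{l\ne i}c_{il}\Gamma_{il}$, and
$\Gamma_{il}\ge0$ for $l\ne i$. Further,
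$J_{ii}=(\Gamma_{ii}+z_i\Gamma_i)/\phi(z_i)^2$, and
$J_{il}=\Gamma_{il}/(\phi(z_i)\phi(z_l))$ for $l\neq i$. With
$u_i:=\sqrt{t_i}\,v_i/\phi(z_i)$, the left side of \eqref{Concave} therefore equals
$-\sum_{i<l}c_{il}\Gamma_{il}(u_i-u_l)^2$.

Let $\eta_s$ be a Poisson process with intensity $s\mu$, and put
\[
 F^s(\xi):=\E F(\xi+\eta_{1-s}),\qquad\Psi(s):=\E J\big(F^s(\eta_s)\big)
 \qquad(0\le s\le1).
\]
Then $\Psi(0)=J(\E F)$ and $\Psi(1)=\E J(F)$. For bounded $V$, the function
$s\mapsto\E V(\eta_s)$ has derivative $\int\E D_xV(\eta_s)\mu(\mathrm{d}x)$, as one
sees by differentiating the Poisson series. Since $\mu$ is finite and all
functionals here are bounded, the chain rule gives
\[
 \Psi'(s)\ =\ \E\int\Big(J(F^s+D_xF^s)-J(F^s)-\nabla J(F^s)\cdot D_xF^s\Big)(\eta_s)
 \ \mu(\mathrm{d}x).
\]
Now $F_i^s$ is of stage $i$. So for a point $x=(x_0,l)$ we have
$D_xF_i^s(\xi)=\one\{l\le i\}\,v_i(x_0,\xi)$ for some function $v_i$, and thus
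\[
 \int D_xF_i^s\,D_xF_l^s\ \mu(\mathrm{d}x)\ =\ n\,(t_i\wedge t_l)\int v_iv_l\dd P.
\]
By \eqref{Concave}, the second order Taylor term in $\Psi'(s)$ is nonpositive. The
third derivatives of $J$ are bounded on $[\gamma,1-\gamma]^r$, and
$\E|D_xF_i^s(\eta_s)|^3\le\E|D_xF_i|^3$ by Jensen's inequality. Integration over $s$
completes the proof.
\end{proof}

\begin{lem}\label{Fourth}
For each $q$ there is a constant $C_q$ such that every polynomial $g$ of degree at
most $q$ satisfies
\[
 \int\E(D_xg)^4\mu(\mathrm{d}x)\ \le\ C_q\,\|g\|^2\sup_{c\ne\emptyset}\|D_cg\|^2.
\]
\end{lem}

\begin{proof}
We show by induction on $q$ that
\begin{equation}\label{Ros}
 \E|g|^4\ \le\ C_q'\int\big(\E|D_cg|^2\big)^2\dd c.
\end{equation}
Here we allow the bounded kernel of $g$ to depend measurably on a parameter in a
finite measure space, and $|\cdot|$ is the $L^2$-norm in that parameter. The case
$q=0$ is trivial. Put $|Dg|^2:=\int|D_xg|^2\mu(\mathrm{d}x)$. We apply the variance
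bound in \eqref{Fock} to $|g|^2$, and use
$\big|D_x|g|^2\big|\le2|g||D_xg|+|D_xg|^2$. This gives
\[
 \E|g|^4\ \le\ (\E|g|^2)^2+8\,\E|g|^2|Dg|^2+2\int\E|D_xg|^4\mu(\mathrm{d}x).
\]
All terms are finite, and $8ab\le a^2/2+32b^2$. Hence
\[
 \E|g|^4\ \le\ 2(\E|g|^2)^2+64\,\E|Dg|^4+4\int\E|D_xg|^4\mu(\mathrm{d}x).
\]
The induction hypothesis applies to each $D_xg$, and also to $Dg$, with $x$ as a
further parameter. By \eqref{Fock} and \eqref{Mecke},
\[
 \E|D_cDg|^2\le q\,\E|D_cg|^2,\qquad
 \iint\big(\E|D_cD_xg|^2\big)^2\dd c\,\mu(\mathrm{d}x)
 \le q\int_{c\ne\emptyset}\big(\E|D_cg|^2\big)^2\dd c.
\]
This proves \eqref{Ros}. Finally, apply \eqref{Ros} to $D_xg$ and integrate over
$x$. The lemma follows from the last displayed inequality and
$\int\|D_cg\|^2\dd c\le2^q\|g\|^2$.
\end{proof}

Call a sequence of $[0,1]$-valued Poisson functionals $G$ \emph{resistant} if
\[
 \sup_{|c|\le j}\E\big|G(\eta+c)-G(\eta)\big|\ \longrightarrow\ 0
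 \qquad\text{for every }j\in\N.
\]
In contrast to \eqref{Rsup}, the modulus is now inside the expectation. Finite
products of resistant functionals are resistant. Resistance also implies
\begin{equation}\label{ResKernel}
 \sup_{1\le|c|\le j}|\widehat G(c)|\ \le\ \sup_{1\le|c|\le j}\|D_cG\|\
 \longrightarrow\ 0\qquad\text{for every }j\in\N.
\end{equation}

\begin{lem}\label{Resistant}
If $G_i$ is resistant and of stage $i$ for $i\in[r]$, then
\[
 \E\prod_iG_i\ \le\ J(\E G_1,\ldots,\E G_r)+o(1).
\]
\end{lem}

\begin{proof}
Fix $\rho<1$ and put $F_i:=T_\rho G_i$. For $q\in\N$, let $g$ be the polynomial with
kernel $\rho^{|z|}\widehat G_i(z)\one\{|z|\le q\}$. By \eqref{Fock}, we have
$\|D_cg\|\le\|D_cG_i\|$ and $\int\E(D_xg)^2\mu(\mathrm{d}x)\le q$. So
Lemma~\ref{Fourth}, \eqref{ResKernel} and the Cauchy--Schwarz inequality give
$\int\E|D_xg|^3\mu(\mathrm{d}x)\to0$. Since $|D_xF_i|\le1$,
\[
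 |D_xF_i|^3\ \le\ 8|D_xg|^3+4|D_x(F_i-g)|^2.
\]
By \eqref{Fock} again,
$\int\|D_x(F_i-g)\|^2\mu(\mathrm{d}x)\le\sup_{d>q}d\rho^{2d}$. As $q$ is arbitrary,
we get $\int\E|D_xF_i|^3\mu(\mathrm{d}x)\to0$.

Now apply Lemma~\ref{Interpol} to the functionals $\gamma+(1-2\gamma)F_i$. Together
with \eqref{Jprop}, this yields
\[
 \E\prod_iF_i\ \le\ \E J(F_1,\ldots,F_r)\ \le\ J(\E G_1,\ldots,\E G_r)+2r\gamma+o(1).
\]
Use Lemma~\ref{Smooth}, and let $\gamma\downarrow0$ and $\rho\uparrow1$.
\end{proof}

\subsection{The main lemma}

Let $\chi(x):=(x\vee0)\wedge1$.

\begin{lem}\label{MainLemma}
Fix $q\in\N$. Let $h_1,\ldots,h_r$ be functions of configurations that ignore the
labels, are bounded uniformly in $n$, and vanish for $|z|>q$. Let $f_i$ be the
polynomial with kernel $h_i(z)\one\{\text{all labels in $z$ are at most }i\}$.
Suppose that the norms $\|f_i\|$ are bounded, that $h_i(\emptyset)\to p_i\in[0,1]$,
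and that
\begin{equation}\label{Hsmall}
 H(\eta)\to0\ \text{ in probability,}\qquad\text{where }\
 H(\xi):=\max_i\max_{\emptyset\ne z\subset\xi}|h_i(z)|
\end{equation}
and $H(\emptyset):=0$. Then
\[
 \limsup\Big(\E\prod_i\chi(f_i)-\sum_i\|\chi(f_i)-f_i\|_1\Big)\ \le\ J(p).
\]
\end{lem}

\begin{proof}
Pass to a subsequence along which the upper limit is a limit, and fix $\epsilon>0$.

\emph{Step 1: Light and heavy configurations.} Put
\[
 w(c)\ :=\ \sum_i\int h_i(c+y)^2\dd y.
\]
This function ignores labels and vanishes for $|c|>q$. We have
$w(\emptyset)\le\sum_i(t_r/t_i)^q\|f_i\|^2\le C_0$ for a constant $C_0$. By
\eqref{Mecke},
\begin{equation}\label{wlink}
 \int w(b+y)\dd y\ \le\ 2^qw(b)\qquad\text{for every configuration }b.
\end{equation}
In particular, the measures $\nu_n(B):=\int w(c)\one\{w(c)\in B\}\dd c$ on the compact
space $[0,\infty]$ have mass at most $2^qC_0$. Along a further subsequence they
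converge weakly to some $\nu$. Choose $\delta>0$ with $\nu(]0,\delta])<\epsilon^2$.
For each $\delta'\in{]0,\delta[}$ we have
$\limsup\nu_n([\delta',\delta])<\epsilon^2$. Hence there are numbers
$\delta_n\in{]0,\delta[}$ with $\delta_n\to0$ and, for large $n$,
\begin{equation}\label{gap}
 \nu_n(]\delta_n,\delta])\ \le\ \epsilon^2.
\end{equation}
Also fix $K\ge C_0$ with $4^qC_0/\sqrt K\le\epsilon$.

Call a nonempty configuration $c$ \emph{light} if $w(c)\le\delta_n$. Call it
\emph{heavy} if $w(c)>\delta$ and $w(b)\le K$ for all $b\subset c$. Let $f_i'$ be the
polynomial whose kernel agrees with that of $f_i$ at $z$ if every nonempty
subconfiguration of $z$ is light or heavy, and is zero otherwise. It is of stage
$i$. If a nonempty $z$ is not heavy, then either it is light, or the kernel of $f_i'$
vanishes on all configurations containing it. So
\begin{equation}\label{light}
 \|D_zf_i'\|^2\ \le\ \delta_n\qquad\text{for every nonempty $z$ that is not heavy.}
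\end{equation}

We claim that
\begin{equation}\label{close}
 \|f_i-f_i'\|_1\ \le\ 2\epsilon.
\end{equation}
Write $f_i-f_i'=R_1+R_2$, where the kernel of $R_1$ is the part supported on
configurations that contain some $c$ with $w(c)>K$. Each configuration supporting
the kernel of $R_2$ contains some $c$ with $\delta_n<w(c)\le\delta$. So
$\|R_2\|^2\le\epsilon^2$, by \eqref{Mecke} and \eqref{gap}. For
$V:=\operatorname{sign}R_1$ we have $\|D_cV\|\le2^{|c|}$, and therefore
\begin{align*}
 \|R_1\|_1\ =\ \E VR_1
 \ &\le\ \int_{w(c)>K}\int|\widehat V(c+y)|\,|h_i(c+y)|\dd y\dd c\\
 &\le\ 2^q\int_{w(c)>K}\sqrt{w(c)}\dd c\ \le\ \frac{4^qC_0}{\sqrt K}\ \le\ \epsilon.
\end{align*}
This proves \eqref{close}.

\emph{Step 2: Few points lie in heavy configurations.} A heavy configuration has at
most $q$ points. By \eqref{wlink} and the definition of heaviness,
\begin{equation}\label{link}
 \int\one\{b+y\text{ is heavy}\}\dd y\ \le\ \Lambda:=2^qK/\delta
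 \qquad\text{for every configuration }b.
\end{equation}
For configurations $a$ and $\xi$, let $B_a(\xi)$ consist of those points of $\xi$
that lie in at least one heavy subconfiguration of $a+\xi$. Say that $b$ is
\emph{tied to} $a$ if $B_a(b)=b$, and \emph{free from} $a$ if $B_a(b)=\emptyset$.
Then $B_a(\xi)$ is tied to $a$, and every subconfiguration of
$\xi\setminus B_a(\xi)$ is free from $a$.

Let $M(s,L)$ be the supremum of $\int\one\{b\text{ is tied to }a,\ |b|\le L\}\dd b$
over all $n$ and all $a$ with $|a|\le s$. Clearly $M(s,0)=1$. A nonempty $b$ tied to
$a$ can be written as $y+b'$, where $y\ne\emptyset$, where $a'+y$ is heavy for some
$a'\subset a$, and where $b'$ is tied to $a+y$. So \eqref{Mecke} and \eqref{link} give
\[
 M(s,L)\ \le\ 1+2^s\Lambda\,M(s+q,L-1),
\]
and all $M(s,L)$ are finite. Any $d$ points of $B_a(\eta)$ lie in a subconfiguration
of $\eta$ that is tied to $a$ and has at most $dq$ points. By Mecke's formula,
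\begin{equation}\label{moments}
 \E\binom{|B_a(\eta)|}d\ \le\ 2^{dq}M(|a|,dq).
\end{equation}
Thus every moment of $|B_a(\eta)|$ is bounded, uniformly in $n$ and in $a$ of bounded
size.

Fix $L$ with $\P(|B_\emptyset(\eta)|>L)\le\epsilon$ for all $n$. Let $\cA$ be the set
of configurations that are tied to $\emptyset$ and have at most $L$ points. Then
$\int_\cA\mathrm{d}a\le M(0,L)$. Put $e_a(\xi):=\one\{\xi\text{ is free from }a\}$. A
subconfiguration $a$ of $\eta$ equals $B_\emptyset(\eta)$ exactly when it is tied to
$\emptyset$ and $\eta\setminus a$ is free from $a$. So, for $u\ge0$, Mecke's formula
gives
\begin{equation}\label{disint}
 \E\big(u(\eta)\one\{|B_\emptyset(\eta)|\le L\}\big)\ =\
 \int_\cA\E\big(u(a+\eta)\,e_a(\eta)\big)\dd a.
\end{equation}

In Steps 3 and 4, $a=a_n$ is an arbitrary sequence of configurations with $|a|\le L$.

\emph{Step 3: Resistant substitutes.} Let $\xi_i$ be the part of $\xi$ with labels at
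most $i$, and define
\[
 G_{a,i}(\xi)\ :=\ \chi\Big(f_i'\big(a+(\xi_i\setminus B_a(\xi_i))\big)\Big).
\]
Heaviness does not depend on labels, so $G_{a,i}$ is of stage $i$. Moreover,
\begin{equation}\label{agree}
 G_{a,i}(\xi)\ =\ \chi\big(f_i'(a+\xi)\big)\qquad\text{whenever }e_a(\xi)=1.
\end{equation}
We show that $G_{a,i}$ is resistant. Write $\zeta$ for the part of $\eta$ with labels
at most $i$. If a fixed configuration $y$ is free from $a$, then no subconfiguration
of $a+y$ that meets $y$ is heavy. So \eqref{Newton} and \eqref{light} yield
\begin{equation}\label{free}
 \E\big|f_i'(a+y+\zeta)-f_i'(a+\zeta)\big|\ \le\ 2^{L+|y|}\sqrt{\delta_n}.
\end{equation}
Let $|c|\le j$. We may assume that all labels in $c$ are at most $i$. Put
$b:=B_{a+c}(\zeta)$, which is tied to $a+c$. Since $B_a(\zeta)\subset b$ and
$B_a(\zeta+c)\subset b+c$, both $G_{a,i}(\eta)$ and $G_{a,i}(\eta+c)$ have the form
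\[
 \chi\Big(f_i'\big(a+y+(\zeta\setminus b)\big)\Big)
 \qquad\text{with some $y\subset b+c$ free from }a.
\]
We compare each of them with $\chi(f_i'(a+(\zeta\setminus b)))$. On the event
$|b|\le L'$, their difference is then bounded in modulus by
\[
 2\sum_{b'}\sum_y\big|f_i'(a+y+(\zeta\setminus b'))-f_i'(a+(\zeta\setminus b'))\big|.
\]
Here $b'$ runs through all subconfigurations of $\zeta$ that are tied to $a+c$ and
have at most $L'$ points, and $y$ runs through all subconfigurations of $b'+c$ that
are free from $a$. Mecke's formula and \eqref{free} give
\[
 \E\big|G_{a,i}(\eta+c)-G_{a,i}(\eta)\big|\ \le\
 \P(|b|>L')+2M(L+j,L')\,2^L4^{L'+j}\sqrt{\delta_n}.
\]
By \eqref{moments}, the first term is $O(1/L')$, uniformly in $n$, $a$ and $c$.
Letting $n\to\infty$ and then $L'\to\infty$ proves resistance.

\emph{Step 4: Resistant functionals are asymptotically uncorrelated with $e_a$.}
Suppose that some point of $y$ lies in no heavy subconfiguration of $a+\xi+y$. Adding
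this point then never changes $e_a$ in the sum defining $D_ye_a(\xi)$, and the sum
vanishes. Hence
\begin{equation}\label{De}
 |D_ye_a(\xi)|\ \le\ 2^{|y|}\,\one\{y\subset B_a(\xi+y)\}.
\end{equation}
By Mecke's formula and \eqref{moments}, there are constants $C^{(d)}$, not depending
on $n$ or $a$, with $\int_{1\le|y|\le d}\E|D_ye_a|\dd y\le C^{(d)}$. Since
$|D_xe_a|\le1$, the case $d=1$ and \eqref{Fock} give
$\int|y|\,\widehat{e_a}(y)^2\dd y\le C^{(1)}$. So for resistant $G$ and every $d$,
\[
 |\operatorname{Cov}(G,e_a)|\ =\ \Big|\int_{y\ne\emptyset}\widehat G(y)\,
 \widehat{e_a}(y)\dd y\Big|\ \le\
 C^{(d)}\sup_{1\le|y|\le d}|\widehat G(y)|+\sqrt{C^{(1)}/d}.
\]
By \eqref{ResKernel}, it follows that
\begin{equation}\label{indep}
 \operatorname{Cov}(G,e_a)\ \longrightarrow\ 0.
\end{equation}

\emph{Step 5: The conditioning does not change the means.} This is the only step
that uses \eqref{Hsmall}. Put
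\[
 \Delta_i(a)\ :=\ \big|\E\big((f_i(a+\eta)-h_i(\emptyset))\,e_a(\eta)\big)\big|.
\]
By \eqref{Newton}, the kernel of $\xi\mapsto f_i(a+\xi)-h_i(\emptyset)$ at $y$ is the
sum of $\widehat f_i(b+y)$ over all $b\subset a$ with $b+y\ne\emptyset$. It vanishes
for $|y|>q$, and its modulus is at most $2^LH(a+y)$. If $a\in\cA$ and
$y\subset B_a(\xi+y)$, then $a+y\subset B_\emptyset(a+y+\xi)$. So the isometry,
\eqref{De} and \eqref{Mecke} give
\begin{align*}
 \int_\cA\Delta_i(a)\dd a
 \ &\le\ 2^{L+q}\int_\cA\int_{|y|\le q}H(a+y)\,
 \P\big(y\subset B_a(\eta+y)\big)\dd y\dd a\\
 &\le\ 2^{L+q}\,\E\Big(H(\eta)\big(1+|B_\emptyset(\eta)|\big)^{L+q}\Big).
\end{align*}
Since $H$ is uniformly bounded, \eqref{Hsmall} implies $\|H\|\to0$. With
\eqref{moments} and the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{means}
 \int_\cA\Delta_i(a)\dd a\ \longrightarrow\ 0.
\end{equation}

\emph{Step 6: Conclusion.} The sequence $a_n$ in Steps 3 and 4 was arbitrary, so the
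following $o(1)$-terms are uniform in $a\in\cA$. We apply \eqref{indep} to the
product of the $G_{a,i}$, then Lemma~\ref{Resistant}, then \eqref{Jprop}, and finally
\eqref{indep} to each $G_{a,i}$:
\begin{align*}
 \E\Big(e_a\prod_iG_{a,i}\Big)
 \ &\le\ J(\E G_{a,1},\ldots,\E G_{a,r})\,\E e_a+o(1)\\
 &\le\ J(p)\,\E e_a+\sum_i\big|\E\big((G_{a,i}-h_i(\emptyset))\,e_a\big)\big|+o(1).
\end{align*}
By \eqref{agree}, the $i$th summand is at most
\[
 \Delta_i(a)+\E\big(|\chi(f_i')-f_i|(a+\eta)\ e_a(\eta)\big).
\]
Integrate over $\cA$, whose measure is bounded. Using \eqref{disint}, \eqref{agree},
\eqref{means} and the choice of $L$, we get
\[
 \E\prod_i\chi(f_i')\ \le\ \epsilon+J(p)+\sum_i\|\chi(f_i')-f_i\|_1+o(1).
\]
By \eqref{close}, replacing $f_i'$ by $f_i$ on both sides costs at most $4r\epsilon$.
Since $\epsilon$ was arbitrary, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{Main}}\label{PfMain}

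Put $G_i:=1-\psi^{(i)}$ and $p_i:=1-\alpha_i$. We have to show that
$\limsup\E\prod_iG_i\le J(p)$. Given $\epsilon>0$, choose $\rho<1$ with
$\omega(\rho)\le\epsilon$, and then $q$ with $\rho^q\le\epsilon$. Let $\kappa_i$ be the
Hoeffding kernel \eqref{Hoeff} of $G_i$. Ignoring labels, put
\[
 h_i(z)\ :=\ \rho^{|z|}\kappa_i(z)\one\{|z|\le q\}.
\]
Then $|h_i|\le2^q$ and $h_i(\emptyset)=\E G_i\to p_i$. Let $f_i$ be as in
Lemma~\ref{MainLemma}.

Let $N$ be a Poisson counting process of rate $n$, independent of the observations.
We realize $\eta$ as the configuration of the $X_l$ with $l\le N(t_r)$, where $X_l$
has label $i$ if $N(t_{i-1})<l\le N(t_i)$. Since $\kappa_i$ integrates to zero in each
argument,
\[
 f_i(\eta)\ =\ \sum_{I\subset[N(t_i)]}h_i(X_I).
\]
By orthogonality, the squared $L^2$-distance between this sum and the corresponding
sum over $I\subset[m_i]$ is at most
\[
 \sum_{d=1}^q\E\bigg|\binom{N(t_i)}d\Big/\binom{m_i}d-1\bigg|\ \|G_i^{[d]}\|^2.
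\]
This tends to zero, because $N(t_i)/m_i\to1$ with all moments. The sum over
$I\subset[m_i]$ differs from $T_\rho G_i$ by at most $\rho^q$ in norm. Hence
\[
 \|f_i-T_\rho G_i\|\ \le\ \epsilon+o(1).
\]
As $T_\rho G_i$ is $[0,1]$-valued, the norms $\|f_i\|$ are bounded, and both
$\|\chi(f_i)-f_i\|_1$ and $\|\chi(f_i)-T_\rho G_i\|_1$ are at most $\epsilon+o(1)$.

It remains to check \eqref{Hsmall}. By \eqref{R} and \eqref{Hoeff}, the maximum of
$|\kappa_i(X_I)|$ over all $I\subset[m_i]$ with $1\le|I|\le q$ tends to zero in
probability. The same then holds with $[m_i]$ replaced by any deterministic set of at
most $m_i$ indices. With probability tending to one, $N(t_r)\le2nt_r$. Divide the
indices up to $2nt_r$ into boundedly many blocks of size at most $m_i/q$. Each $I$
with $|I|\le q$ lies in a union of at most $q$ blocks, and the number of such unions
is bounded. This proves \eqref{Hsmall}.

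Lemmas \ref{Smooth} and \ref{MainLemma} now give
$\limsup\E\prod_iG_i\le J(p)+(2r+1)\epsilon$. \qed

\subsection{Proof of Corollary \ref{Cor}}\label{PfCor}

It suffices to consider sequences $(n,k)$ with $n\to\infty$ and
$k/n\to t\in[0,\infty]$. Let $\tau:=\inf\{s\ge1:W(s)>z_\alpha\sqrt s\}$. Brownian
scaling gives $\alpha_{n,k}^{\rm Gauss}\le\P(\tau\le1+k/n)$.

If $t=0$, this bound tends to $\P(\tau=1)\le\P(W(1)\ge z_\alpha)=\alpha$, while
$\alpha_{n,k}\ge\E\psi_n\to\alpha$.

Let $t>0$. For finite $s>1$, the event $\tau=s$ forces $W(s)=z_\alpha\sqrt s$ and so
has probability zero. Hence $\limsup\alpha_{n,k}^{\rm Gauss}\le\P(\tau<1+t)$. By path
continuity, the last probability is the supremum of
$\P(W(t_i)>z_\alpha\sqrt{t_i}\text{ for some }i)$ over all finite sets
$\{t_1,\ldots,t_r\}\subset[1,1+t[$. For any such set, the sample sizes
$m_i:=\lceil nt_i\rceil$ eventually lie in $\{n,\ldots,n+k\}$. So Theorem~\ref{Main}
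gives $\liminf\alpha_{n,k}\ge\P(\tau<1+t)$. \qed

\subsection{Proof of Theorem \ref{Short}}\label{PfShort}

Put $S_\ell:=\sum_{l=1}^\ell g(X_{n+l})$. As in \cite{Mattner}, we use Kac's formula
\cite{Kac},
\[
 \E\max_{0\le\ell\le k}S_\ell\ =\ \sum_{\ell=1}^k\frac1\ell\,\E(S_\ell)_+.
\]
It suffices to treat sequences $(n,k)$ with $k/n\to0$ in which $k$ is either constant
or tends to infinity. In the first case put $R:=k$. In the second case fix any
$R\in\N$. Put $\ell_i:=\lfloor ik/R\rfloor$ for $0\le i\le R$.

Let $g_m$ be $\sqrt m$ times the first order Hoeffding kernel of $\psi_m$. Then
$g_m\in L_0^2$ and $\int g_m^2\dd P\le1$, and \eqref{grad} says that $g_m\to g$ weakly.
Let $m=n+\ell$ with $\ell\le k$. Conditioning $\psi_m$ on $X_{n+1},\ldots,X_{n+k}$
retains the Hoeffding terms with $I\subset\{n+1,\ldots,m\}$. Those with $|I|\ge2$ have
total squared norm
\[
 \sum_{d=2}^\ell\frac{\binom\ell d}{\binom md}\,\|\psi_m^{[d]}\|^2\ \le\
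 \Big(\frac kn\Big)^2.
\]
Put
\[
 Y_i:=\frac1{\sqrt k}\sum_{l=1}^{\ell_i}g_{n+\ell_i}(X_{n+l}),\qquad\quad
 U_i:=\frac{S_{\ell_i}}{\sqrt k}.
\]
With the assumption on the sizes, we obtain
\[
 \Big\|\sqrt{n/k}\,\big(\E(\psi_{n+\ell_i}\,|\,X_{n+1},\ldots,X_{n+k})-\alpha\big)
 -Y_i\Big\|\ \longrightarrow\ 0.
\]
Since $\alpha_{n,k}\ge\E\max_i\psi_{n+\ell_i}$, Jensen's inequality yields
\begin{equation}\label{Jensen}
 \sqrt{n/k}\,(\alpha_{n,k}-\alpha)\ \ge\ \E\max_iY_i-o(1).
\end{equation}

We next replace $Y_i$ by $U_i$. For $\beta>0$ let
$u_i(x):=\mathrm{e}^{\beta x_i}/\sum_{l=0}^R\mathrm{e}^{\beta x_l}$. These weights sum
to one, have bounded first and second derivatives, and satisfy
$\sum_iu_i(x)x_i\ge\max_ix_i-\beta^{-1}\log(R+1)$. So, with $U=(U_0,\ldots,U_R)$,
\begin{equation}\label{soft}
 \E\max_iY_i\ \ge\ \E\max_iU_i-\frac{\log(R+1)}\beta+\sum_i\E\,u_i(U)(Y_i-U_i).
\end{equation}
The last sum tends to zero. For constant $k$ this follows at once from weak
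convergence. For $k\to\infty$, put $v:=g_{n+\ell_i}-g$. For each $l\le\ell_i$, expand
$u_i(U)$ to first order around the vector obtained by omitting the summand
$g(X_{n+l})$. That vector is independent of $X_{n+l}$, and $v$ is centred. Hence
\[
 \big|\E\,u_i(U)\,v(X_{n+l})\big|\ \le\ \frac C{\sqrt k}
 \bigg(\Big|\int gv\dd P\Big|+\int|gv|\Big(1\wedge\frac{|g|}{\sqrt k}\Big)\dd P\bigg),
\]
with $C$ depending only on $\beta$ and $R$. The first integral tends to zero by weak
convergence. The second does so by the Cauchy--Schwarz inequality and dominated
convergence. Summing over $l$ and dividing by $\sqrt k$ proves the assertion.

Since $\beta$ is arbitrary, \eqref{Jensen} and \eqref{soft} give
\[
 \sqrt{n/k}\,(\alpha_{n,k}-\alpha)\ \ge\ \E\max_iU_i-o(1).
\]
For constant $k$ this is \eqref{ShortIneq}, by Kac's formula. For $k\to\infty$, put
$\sigma^2:=\int g^2\dd P$. The central limit theorem and uniform integrability give
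\[
 \E\max_iU_i\to\sigma\,\E\max_{0\le i\le R}W(i/R),\qquad\quad
 \frac1{\sqrt k}\sum_{\ell=1}^k\frac1\ell\,\E(S_\ell)_+\to\sigma\sqrt{\frac2\pi}.
\]
As $R\to\infty$, the first limit tends to
$\sigma\,\E\max_{0\le s\le1}W(s)=\sigma\sqrt{2/\pi}$. This proves \eqref{ShortIneq}.
\qed

\end{document}
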